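# Why Do Noisy Votes Reveal the Truth?

Claude

*Autonomous unpublished manuscript*

Caragiannis, Procaccia, and Shah proved that every pairwise-majority consistent voting rule recovers the true ranking of $m$ alternatives, with probability at least $1-\epsilon$, from $O(\log(m/\epsilon))$ samples of the Mallows model, and that this is optimal. We give a short, self-contained proof. It draws each vote from the top down and looks only at the step at which the first of two given alternatives is chosen. The matching lower bound takes one chain of inequalities. We also prove their two characterizations of distance functions, for pairwise-majority consistent and position-dominance consistent rules, by a single argument.

## 1. INTRODUCTION

When the alternatives in an election have an objective order of quality, each vote is a noisy measurement of that order, and a voting rule is a way of estimating it. How many measurements are needed? And if there is no limit on their number, which kinds of noise can a rule overcome?

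Caragiannis, Procaccia, and Shah [2013], henceforth CPS, answered both questions for the *pairwise-majority consistent (PM-c)* rules, which output the majority relation whenever it is a ranking. Under the noise model of Mallows [1957], all these rules succeed with logarithmically many votes, and no rule succeeds with asymptotically fewer. For noise that decreases with an arbitrary distance from the truth, CPS determined exactly which distances allow all PM-c rules to succeed in the limit. They did the same for a second family, the *position-dominance consistent (PD-c)* rules.

Their positive results rest on bijections that match each ranking in which a comparison is right with a ranking, at least as distant, in which it is wrong. Much of the work lies in constructing and analyzing these bijections. We show that this work can be avoided.

### 1.1. Our contribution

In Section 3 we prove the sample complexity theorem (Theorems 3.6 and 3.7 of CPS; we use the numbering of the conference version). The difficulty in the upper bound is to show that a vote orders each pair correctly with an advantage independent of $m$. CPS first prove a lemma on how exchanging two arbitrary alternatives changes the Kendall tau distance, by accounting for all alternatives between them. They then pair off rankings and apply Hoeffding's inequality. We instead draw the vote from the top down. As long as both alternatives are available, the better one is more likely to come next by a fixed factor, and so it is more likely to come first by that factor. The proof needs no exchange lemma, formula for pairwise probabilities, or external concentration inequality. Our lower bound keeps the likelihood comparison of CPS and shortens the calculation around it.

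In Section 4 we prove the other main result of CPS, the characterization of distances (their Theorems 5.3 and 5.6). The original treatment uses two matching lemmas, a noise model with tuned weights, and a separate case for ties. We obtain both directions of both characterizations from the sign of one linear form.

All four theorems are proved in full, including for randomized rules. The only probabilistic theorem that we quote is the weak law of large numbers, in Section 4.

### 1.2. Related work

The plan of bounding the error on each pair and taking a union bound is due to CPS. It reappears in the work of Fotakis et al. [2021] on incomplete rankings and of Mao and Wu [2020] on mixtures. Busa-Fekete et al. [2019] extend the theorem to a generalized Mallows model. The advantage on a pair can also be obtained by computing it, as was done already by Mallows [1957]. For example, Liu and Moitra [2021, Claim 3.12] use a lemma that restricts the model to the block between the two alternatives, and then estimate an explicit expression. Our argument needs neither step.

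The ingredients that we use are classical. The top-down description of the Mallows model, which we verify below, comes from Fligner and Verducci [1986; 1988]. Looking at the first of two alternatives to be chosen is the usual way to find pairwise probabilities in the model of Luce [1959] and Plackett [1975]. There the odds are the same at every step, whereas here they vary but stay on one side of a constant. Our binomial estimate is the standard Bhattacharyya bound. Summing likelihood comparisons over all possible outputs is familiar from packing arguments in differential privacy [Hardt and Talwar 2010].

Closest to Section 4 is the work of Caragiannis et al. [2020] on approval-based committee elections. They reduce accuracy in the limit to the sign of an expectation and then sum by parts over balls (Lemma 2 and Theorem 5 of the arXiv version). We use the same two ideas. What we add is a common formulation of the pairwise and positional problems in which both steps are equivalences, including when the expectation is zero. The converse then needs no numerical construction.

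## 2. PRELIMINARIES

Let $A$ be a set of $m\ge2$ alternatives and $\mathcal L(A)$ the set of rankings of $A$. We write $\sigma(a)$ for the position of $a$ in $\sigma$, and $a\succ_\sigma b$ when $\sigma(a)<\sigma(b)$. A *profile* $\pi$ is a sequence of $n\ge1$ rankings, called votes.

### 2.1. Voting rules

A *voting rule* $r$ assigns a ranking, possibly random, to every profile. The *PM graph* of a profile has an edge from $a$ to $b$ when more than half of the votes prefer $a$ to $b$. A graph on $A$ *reduces to* $\sigma$ if its edges are exactly the pairs $(a,b)$ with $a\succ_\sigma b$. A rule is *PM-c* if it returns $\sigma$ with probability $1$ on every profile whose PM graph reduces to $\sigma$.

### 2.2. Noise models and distances

A *noise model* gives a distribution $\Pr[\,\cdot\mid\sigma]$ on votes for each true ranking $\sigma$. Votes are drawn independently. We write $\Pr_\sigma$ and $\mathbb E_\sigma$ for probability and expectation when the truth is $\sigma$, including any randomness in the rule. The *accuracy* of $r$ with $n$ votes is

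$$\mathrm{Acc}^r(n)=\min_{\sigma\in\mathcal L(A)}\Pr\nolimits_\sigma[r(\pi)=\sigma].$$

A *distance* is a metric on $\mathcal L(A)$. The *Kendall tau distance* $d_{KT}$ counts the unordered pairs on which two rankings disagree. The *Mallows model* with parameter $\varphi\in(0,1)$ is

$$\Pr[\tau\mid\sigma]=\frac{\varphi^{d_{KT}(\tau,\sigma)}}{Z(\varphi)},\qquad\text{where}\quad Z(t)=\sum_{\tau\in\mathcal L(A)}t^{d_{KT}(\tau,\sigma)}.$$

Renaming the alternatives shows that $Z$ does not depend on $\sigma$. As in CPS, constants in asymptotic notation may depend on $\varphi$.

## 3. SAMPLE COMPLEXITY IN MALLOWS' MODEL

### 3.1. Logarithmically many votes suffice for PM-c rules

Put $\rho=2\sqrt\varphi/(1+\varphi)$, and note that $\rho<1$.

**THEOREM 3.1.** *In the Mallows model, every PM-c rule $r$ satisfies $\mathrm{Acc}^r(n)\ge1-\binom m2\rho^n$. Thus, for every $\epsilon\in(0,1)$, its accuracy is at least $1-\epsilon$ once*

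$$n\ \ge\ \frac{2\log(m/\epsilon)}{\log(1/\rho)}.$$

PROOF. Let $\sigma$ be the true ranking. Build a vote $\tau$ from the top down: when $k$ alternatives remain, choose the $i$th best of them according to $\sigma$ with probability

$$\frac{\varphi^{i-1}}{1+\varphi+\dots+\varphi^{k-1}}.\tag{1}$$

The chosen alternative ends up above exactly $i-1$ better ones. Hence the numerators multiply to $\varphi^{d_{KT}(\tau,\sigma)}$. The denominators do not depend on the choices, so $\tau$ has the Mallows distribution.

Fix $a\succ_\sigma b$, and let $q$ be the probability that $b$ is chosen before $a$. After any sequence of choices containing neither of them, (1) makes $b$ at most $\varphi$ times as likely as $a$ to come next. Summing over these sequences, weighted by their probabilities, gives

$$q\le\varphi(1-q),\qquad\text{that is,}\qquad q\le\frac{\varphi}{1+\varphi}<\frac12.$$

The probability that at least half of the $n$ votes prefer $b$ to $a$ is therefore

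$$\sum_{\ell\ge n/2}\binom n\ell q^\ell(1-q)^{n-\ell}\ \le\ 2^n\big(q(1-q)\big)^{n/2}\ \le\ \rho^n,$$

where the first inequality uses $q\le1-q$, and the second uses that $x(1-x)$ increases on $[0,1/2]$. Unless this event occurs for one of the $\binom m2$ pairs, the PM graph reduces to $\sigma$ and $r$ returns $\sigma$. □ (Theorem 3.1)

### 3.2. No rule can do better

**THEOREM 3.2.** *In the Mallows model, every (randomized) rule $r$ satisfies $\mathrm{Acc}^r(n)\le1/Z(\varphi^n)$. Thus, for every $\epsilon\in(0,1/2]$, accuracy at least $1-\epsilon$ requires*

$$n\ \ge\ \frac{\log(m/\epsilon)}{\log(4/\varphi)}.$$

PROOF. Fix $\sigma$. By the triangle inequality, each vote is at least $\varphi^{d_{KT}(\tau,\sigma)}$ times as likely under truth $\sigma$ as under truth $\tau$. Applying this to all $n$ votes, we get

$$1=\sum_\tau\Pr\nolimits_\sigma[r(\pi)=\tau]\ \ge\ \sum_\tau\varphi^{n\,d_{KT}(\tau,\sigma)}\Pr\nolimits_\tau[r(\pi)=\tau]\ \ge\ Z(\varphi^n)\,\mathrm{Acc}^r(n).$$

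There are $m-1$ rankings at distance $1$ from $\sigma$, so $Z(\varphi^n)\ge1+(m-1)\varphi^n$. Accuracy at least $1-\epsilon$ therefore forces

$$\epsilon\ \ge\ (1-\epsilon)(m-1)\varphi^n\ \ge\ m\varphi^n/4\ \ge\ m(\varphi/4)^n,$$

where we used $\epsilon\le1/2$, $m\ge2$, and $n\ge1$. Taking logarithms finishes the proof. □ (Theorem 3.2)

## 4. GENERAL CHARACTERIZATIONS

We now allow an arbitrary distance $d$ and let the number of votes grow. The three definitions below are those of CPS.

*Definition 4.1 (Monotone-Robustness).* A noise model is *$d$-monotonic* if, for each $\sigma$, the probability $\Pr[\tau\mid\sigma]$ is a strictly decreasing function of $d(\tau,\sigma)$. A rule $r$ is *accurate in the limit* for a model if $\mathrm{Acc}^r(n)\to1$. It is *$d$-monotone-robust* if this holds for every $d$-monotonic model.

*Definition 4.2 (PD-c Rules).* The *PD graph* of a profile has an edge from $a$ to $b$ when, for each $j\in\{1,\dots,m-1\}$, strictly more votes have $a$ than have $b$ in their top $j$ positions. A rule is *PD-c* if it returns $\sigma$ with probability $1$ on every profile whose PD graph reduces to $\sigma$.

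### 4.1. One condition for both families

The *pairwise tests* of a ranking $\sigma$ are the functions

$$h(\tau)=\mathbf 1[a\succ_\tau b]-\mathbf 1[b\succ_\tau a]\qquad(a\succ_\sigma b),$$

and its *positional tests* are the functions

$$h(\tau)=\mathbf 1[\tau(a)\le j]-\mathbf 1[\tau(b)\le j]\qquad(a\succ_\sigma b,\ \ 1\le j<m).$$

For a set or profile $X$ of rankings, write $h(X)=\sum_{\tau\in X}h(\tau)$. The PM graph (resp., PD graph) of $\pi$ reduces to $\sigma$ exactly when $h(\pi)>0$ for all pairwise (resp., positional) tests $h$ of $\sigma$. Every test takes values in $\{-1,0,1\}$, and $h(\mathcal L(A))=0$ by the symmetry between $a$ and $b$.

A *ball* around $\sigma$ is a set $\{\tau:d(\tau,\sigma)\le t\}$ with $t\ge0$.

*Definition 4.3 (MC and PC Distances).* A distance is *majority-concentric (MC)* if the following condition holds for the pairwise tests, and *position-concentric (PC)* if it holds for the positional tests.

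> (C) For every $\sigma$ and every test $h$ of $\sigma$, the sums $h(B)$ over the balls $B$ around $\sigma$ are nonnegative and not all zero.

CPS omit the words "not all zero" in the pairwise case. This changes nothing, because a pairwise test has sum $1$ on the ball $\{\sigma\}$.

### 4.2. Distances for which a whole family is monotone-robust

**THEOREM 4.4.** *A distance $d$ is MC exactly when every PM-c rule is $d$-monotone-robust. It is PC exactly when every PD-c rule is $d$-monotone-robust.*

PROOF. Fix either family, along with its graph and its tests. We first show that, for any noise model, all rules in the family are accurate in the limit if and only if

$$\mathbb E_\sigma[h]>0\quad\text{for every $\sigma$ and every test $h$ of $\sigma$,}\tag{2}$$

where the expectation is over one vote.

If (2) holds, apply the law of large numbers to the finitely many tests. The graph reduces to the true ranking with probability tending to $1$, as required.

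Suppose instead that $\mathbb E_\sigma[h]\le0$ for some test $h$ of some $\sigma$. Then the value $-1$ is at least as likely as $+1$. So negating a sequence of $n$ values with positive sum gives an at least equally likely sequence with negative sum, and $\Pr_\sigma[h(\pi)>0]\le1/2$. Consider the rule that returns the ranking to which the graph reduces if there is one, and a fixed ranking other than $\sigma$ if there is none. It belongs to the family and returns $\sigma$ only when $h(\pi)>0$. Its accuracy is thus at most $1/2$ for every $n$.

It remains to show that (2) holds for all $d$-monotonic models if and only if (C) holds. A model may be chosen separately for each true ranking, so fix $\sigma$ and a test $h$ of $\sigma$. Let $B_0\subsetneq\dots\subsetneq B_s=\mathcal L(A)$ be the balls around $\sigma$. A distribution is strictly decreasing in the distance from $\sigma$ precisely when it has the form

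$$\Pr[\tau\mid\sigma]=\sum_{k=0}^s c_k\,\mathbf 1[\tau\in B_k],\qquad c_0,\dots,c_{s-1}>0,\quad c_s\ge0.$$

Here $c_s$ is the smallest probability, and the other $c_k$ are the drops in probability between successive distances. Since $h(B_s)=0$,

$$\mathbb E_\sigma[h]=\sum_{k<s}c_k\,h(B_k).$$

Up to normalization, every positive vector $(c_0,\dots,c_{s-1})$ occurs. A linear form is positive on all positive vectors if and only if its coefficients are nonnegative and not all zero. This is (C). □ (Theorem 4.4)

## 5. DISCUSSION

The shorter proofs lose nothing quantitatively. With $\delta=(1-\varphi)/(1+\varphi)$ we have $\rho^n=(1-\delta^2)^{n/2}\le e^{-\delta^2n/2}$, and the last expression is Hoeffding's bound for $\pm1$ variables of mean $\delta$. (The exponent $2\delta^2n$ displayed by CPS is the one for a range of length one; this does not affect their theorem.) The bound $1/Z(\varphi^n)$ of Theorem 3.2 is attained at $n=1$ by the rule that returns its only vote.

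The top-down argument also applies where exchanging alternatives fails. After its first paragraph, the proof of Theorem 3.1 uses only that, at every step, a worse alternative is at most $\varphi$ times as likely to be chosen as a better one. The parameter in (1) may therefore vary with the step, or even with the earlier choices in that vote, as long as it stays at most $\varphi$. For example, take the true ranking $a\succ b\succ c$, with parameter $1/2$ at the first step and $1/8$ at the second. The vote $c\succ a\succ b$ is then twice as likely as $a\succ c\succ b$. Exchanging a correctly ordered pair has *increased* the probability, yet the proof and conclusion of Theorem 3.1 hold with $\varphi=1/2$.

## REFERENCES

BUSA-FEKETE, R., FOTAKIS, D., SZÖRÉNYI, B., AND ZAMPETAKIS, M. 2019. Optimal learning of Mallows block model. In *Proc. of 32nd COLT*. arXiv:1906.01009.

CARAGIANNIS, I., KAKLAMANIS, C., KARANIKOLAS, N., AND KRIMPAS, G. A. 2020. Evaluating approval-based multiwinner voting in terms of robustness to noise. In *Proc. of 29th IJCAI*. 74–80. arXiv:2002.01776.

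CARAGIANNIS, I., PROCACCIA, A. D., AND SHAH, N. 2013. When do noisy votes reveal the truth? In *Proc. of 14th EC*. Journal version: *ACM Transactions on Economics and Computation 4,* 3, 2016.

FLIGNER, M. A. AND VERDUCCI, J. S. 1986. Distance based ranking models. *Journal of the Royal Statistical Society B 48,* 3, 359–369.

FLIGNER, M. A. AND VERDUCCI, J. S. 1988. Multistage ranking models. *Journal of the American Statistical Association 83,* 403, 892–901.

FOTAKIS, D., KALAVASIS, A., AND STAVROPOULOS, K. 2021. Aggregating incomplete and noisy rankings. In *Proc. of 24th AISTATS*. arXiv:2011.00810.

HARDT, M. AND TALWAR, K. 2010. On the geometry of differential privacy. In *Proc. of 42nd STOC*. 705–714.

LIU, A. AND MOITRA, A. 2021. Robust voting rules from algorithmic robust statistics. arXiv:2112.06380.

LUCE, R. D. 1959. *Individual Choice Behavior: A Theoretical Analysis*. Wiley.

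MALLOWS, C. L. 1957. Non-null ranking models. *Biometrika 44*, 114–130.

MAO, C. AND WU, Y. 2020. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. arXiv:2009.06784.

PLACKETT, R. L. 1975. The analysis of permutations. *Applied Statistics 24,* 2, 193–202.
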